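# SHRINKAGE ALGORITHMS WITH ORDER-INDEPENDENT ERROR BOUNDS FOR THE LOW MULTILINEAR RANK APPROXIMATION OF GENERAL AND SYMMETRIC TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard SVD-based approximations of a tensor of order $d$ can exceed the optimal squared Frobenius error by a factor proportional to $d$. We show that this dependence on the order disappears if singular values are suitably shrunk instead of truncated. With one SVD per rank constraint, we obtain an approximation with ranks at most $K$ whose squared error is at most $(K+1)/(K+1-R)$ times that of the best approximation with ranks at most $R$, for every $R\le K$. The factor is $R+1$ for $K=R$ and $2$ for $K=2R-1$. This holds for the multilinear rank and for the tensor train and hierarchical Tucker ranks. For the multilinear rank, a second algorithm preserves the symmetries of the tensor at every step. It attains the same factor up to $1+\varepsilon$, with a number of SVDs that is polynomial in $d$, $K$ and $1/\varepsilon$. Cyclically symmetric tensors show that, for every pair $(R,K)$, no symmetry-preserving method can achieve a smaller factor for all orders.

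**Key words.** multilinear rank, higher-order singular value decomposition, symmetric tensor, tensor train, quasi-optimality, singular value shrinkage.

**AMS subject classifications.** 15A69, 65F55, 68W25

## 1. Introduction

Low-rank approximation of higher-order tensors is a basic operation in signal processing, statistics and high-dimensional numerical analysis [12]. For matrices it is solved by truncating the singular value decomposition (SVD). For tensors, finding a best approximation is NP-hard even in the rank-1 case [13]. One therefore looks for *quasi-optimal* approximations, whose error is within a known factor of the smallest one.

The classical guarantees deteriorate with the order $d$. In terms of the squared error, the factor is $d$ for the truncated higher-order SVD (HOSVD) [5] and for its sequentially truncated version (ST-HOSVD) [20]. It is $d-1$ for the tensor train SVD (TT-SVD) [18] and $2d-3$ for the hierarchical SVD [10]. Fahrbach and Ghadiri [7] proved that the factor $d$ is tight for HOSVD, for ST-HOSVD and for the higher-order orthogonal iteration (HOOI) [6] started from HOSVD, already for ranks 2 or 3. Mahankali, Woodruff and Zhang [17] obtain a factor $1+\varepsilon$ for tensor trains and tree networks by randomized sketching, with an output rank that grows with the order.

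Symmetry raises a further difficulty. A best rank-1 approximation of a symmetric tensor can be chosen symmetric [2, 8]. Ishteva, Absil and Van Dooren [14] pointed out, with an example from [4], that this fails for cyclic symmetry, and argued for algorithms that enforce symmetry throughout. They gave a Jacobi algorithm for symmetric third-order tensors and proved that its accumulation points are stationary. Other structure-preserving iterations are studied in [3, 15, 19]. Stationarity does not bound the error, however. Nor does it tell how much accuracy is lost by insisting on symmetry.

In this paper we treat both questions with one technique. Let $E_R(\mathcal A)$ be the smallest squared Frobenius distance from a real tensor $\mathcal A$ to a tensor with ranks at most $R$, with no symmetry imposed. We construct approximations $\hat{\mathcal A}$ with ranks at most $K$ such that

$$
\|\mathcal A-\hat{\mathcal A}\|^2\le \frac{K+1}{K+1-R}\,E_R(\mathcal A)\qquad\text{for all } R\le K. \tag{1.1}
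$$

Neither the order nor the dimensions appear in the factor. We state the results here for equal ranks; Theorems 5.4, 5.6 and 5.7(a) allow unequal ones.

- For the multilinear, tensor train and hierarchical Tucker ranks, one sweep of SVDs achieves (1.1), at the cost of the corresponding classical sweep (Theorem 5.4). In particular, $K=2R-1$ gives the factor 2, and $K\ge R+R/\varepsilon$ gives $1+\varepsilon$. In contrast, HOSVD, ST-HOSVD and TT-SVD need $K$ proportional to $d$ to guarantee any constant factor against $R=2$ (Section 4.2).
- The same sweep reduces the best rank-$R$ problem, up to a factor $1+\varepsilon$, to the same problem for a tensor with ranks $O(R/\varepsilon^2)$ (Theorem 5.5).
- For the multilinear rank, (1.1) can be achieved while keeping all symmetries of $\mathcal A$. For a symmetric, antisymmetric or cyclically symmetric tensor, a single ordered orthonormal basis serves for all $K$ (Theorem 5.7). Up to a factor $1+\varepsilon$ in (1.1), these approximations are computed with polynomially many SVDs (Theorem 5.6).
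- For every $1\le R\le K$, the constant in (1.1) is the exact worst-case price of preserving symmetry, the worst case being taken over all orders and types of symmetry. It is approached by higher-order versions of the cyclic example in [14] (Section 4.1).

For $K=R$, the factor $R+1$ improves on the classical ones only when the rank is small compared with the order. A constant factor for all ranks requires $K>R$ in our results. When symmetry is to be preserved, this is unavoidable.

The shrinkage rule that we use is not new. It is the rule of Liberty's Frequent Directions algorithm for sketching a stream of matrix rows [16]. The analysis of that algorithm by Ghashami, Liberty, Phillips and Woodruff [9] compares the total loss of squared norm with the loss in $R$ directions, and gives the same constant. We borrow this comparison. The constant also occurs in column subset selection [11]. Successive soft thresholding of the matricizations of a tensor was studied by Bachmayr and Schneider [1], with a different rule and with estimates that depend on $d$. Our contribution is to show that the losses in *different matricizations* can all be charged to a single optimal error, and that this can be done without breaking symmetry.

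Section 2 formulates the problems, and Section 3 describes the two algorithms. Section 4 contains the examples that give the lower bounds. The upper bounds are proved in Section 5, and Section 6 concludes.

## 2. Problem formulation

We first fix the notation and then state the general and the symmetric problem.

### 2.1. Basic definitions and notation

Tensors are denoted by calligraphic letters and belong to $\mathbb R^{I_1\times\cdots\times I_d}$, with $d\ge2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius scalar product and norm, $\circ$ for the outer product, and $\preceq$ for the positive semidefinite order. A *contraction* is a linear map with operator norm at most 1.

For a set of modes $\alpha\subset\{1,\dots,d\}$, the *matricization* $\mathbf A_{(\alpha)}$ has its rows indexed by the modes in $\alpha$ and its columns by the other modes. For a square matrix $\mathbf M$, the product $\mathcal A\bullet_\alpha\mathbf M$ is the tensor whose $\alpha$-matricization is $\mathbf M\mathbf A_{(\alpha)}$. Repeated products are evaluated from left to right. For $\alpha=\{n\}$ we write $\mathbf A_{(n)}$ and $\bullet_n$.

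If $\alpha\subseteq\beta$, then $\bullet_\alpha\mathbf M$ multiplies the $\beta$-matricization by a matrix on the left. If $\alpha\cap\beta=\emptyset$, it multiplies it on the right. Hence

$$
\operatorname{rank}(\mathcal A\bullet_\alpha\mathbf M)_{(\beta)}\le\operatorname{rank}\mathbf A_{(\beta)}
\qquad\text{if }\alpha\subseteq\beta\text{ or }\alpha\cap\beta=\emptyset. \tag{2.1}
$$

### 2.2. The general problem

A *tree* is a nonempty family $\mathbb T$ of nonempty proper subsets of $\{1,\dots,d\}$, any two of which are nested or disjoint. The singletons give the multilinear rank. The sets $\{1,\dots,n\}$, $n<d$, give the tensor train rank. The non-root nodes of a binary dimension tree give the hierarchical Tucker rank.

For a tuple $R=(R_\alpha)_{\alpha\in\mathbb T}$ of nonnegative integers, let

$$
E_R(\mathcal A)=\min\big\{\|\mathcal A-\mathcal B\|^2:\ \operatorname{rank}\mathbf B_{(\alpha)}\le R_\alpha\ \text{ for all }\alpha\in\mathbb T\big\}. \tag{2.2}
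$$

The feasible set is closed, so the minimum exists. We say that a feasible $\mathcal B$ has *ranks at most $R$*. Tuples are compared entrywise, and an integer stands for a constant tuple. For $R\le K$, put

$$
\gamma(K,R)=\max_{\alpha\in\mathbb T}\frac{K_\alpha+1}{K_\alpha+1-R_\alpha}. \tag{2.3}
$$

### 2.3. Higher-order singular value decomposition

Consider the multilinear rank. Let $t_n$ be the sum of the squared singular values of $\mathbf A_{(n)}$ beyond the first $K_n$. The truncated HOSVD projects each mode onto a dominant $K_n$-dimensional left singular subspace, and its squared error is at most $\sum_n t_n$ [5, Property 10]. Together with the Eckart–Young theorem, this gives

$$
\max_n t_n\le E_K(\mathcal A)\le\sum_{n=1}^d t_n. \tag{2.4}
$$

The classical factor $d$ is the gap between the two sides. ST-HOSVD and TT-SVD truncate one matricization after another, each time working on the result of the previous truncation.

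### 2.4. The symmetric problem

Let $\pi$ be a permutation of the modes with $I_{\pi(n)}=I_n$, and let $\mathbf O_1,\dots,\mathbf O_d$ be orthogonal matrices. They define a linear map $g$ on tensors by

$$
g(\mathbf v_1\circ\cdots\circ\mathbf v_d)=\mathbf w_1\circ\cdots\circ\mathbf w_d,\qquad \mathbf w_{\pi(n)}=\mathbf O_n\mathbf v_n. \tag{2.5}
$$

We call $g$ a *symmetry* of $\mathcal A$ if $g\mathcal A=\mathcal A$. It is a *signed permutation* if every $\mathbf O_n$ is $\pm\mathbf I$. The signed permutation symmetries of a symmetric, antisymmetric or cyclically symmetric tensor act transitively on the modes.

We call $g$ *compatible* with $K=(K_1,\dots,K_d)$ if $K_{\pi(n)}=K_n$ for all $n$. This is automatic for constant $K$. In the symmetric problem, the approximation must have multilinear rank at most $K$ and keep the compatible symmetries of $\mathcal A$. We still compare its error with the unconstrained optimum (2.2).

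## 3. Shrinkage algorithms

### 3.1. Main idea

Truncation leaves the retained components unchanged. A component that ought to be discarded can therefore displace a different useful component in every mode, and the damage is repeated $d$ times. We prevent this by reducing the retained components whenever something is discarded.

Let $\mathbf X$ be a matrix and $K\ge0$ an integer. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf X\mathbf X^T$, continued by zeros. Define

$$
\mu=\lambda_{K+1},\qquad t=\sum_{i>K}\lambda_i,\qquad s=K\mu+t, \tag{3.1}
$$

and

$$
\mathbf D=\varphi(\mathbf X\mathbf X^T),\qquad
\varphi(\lambda)=\begin{cases}1,&\lambda\le\mu,\\ \mu/\lambda,&\lambda>\mu.\end{cases} \tag{3.2}
$$

We call $(\mathbf D,\mu,t,s)$ the *shrinkage data* of $(\mathbf X,K)$. Multiplying $\mathbf X$ on the left by $(\mathbf I-\mathbf D)^{1/2}$ replaces each $\lambda_i$ by $\max(\lambda_i-\mu,0)$. The matrix $\mathbf D$ is uniquely defined even when singular values coincide.

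Algorithm 1 applies this operation once to each matricization. It then applies the same factors again, in reverse order.

---

**Algorithm 1** Sequential shrinkage

**Input:** A tensor $\mathcal A$, a tree $\mathbb T$ and ranks $K=(K_\alpha)$.

**Output:** A tensor $\hat{\mathcal A}$ with ranks at most $K$.

1. List $\mathbb T$ as $\alpha_1,\dots,\alpha_m$, so that every set precedes its proper supersets. Set $\mathcal T_0=\mathcal A$.
2. **for** $j=1,\dots,m$ **do**
   - Compute the shrinkage data $(\mathbf D_j,\mu_j,t_j,s_j)$ of $\big((\mathcal T_{j-1})_{(\alpha_j)},K_{\alpha_j}\big)$.
   - Set $\mathbf S_j=(\mathbf I-\mathbf D_j)^{1/2}$ and $\mathcal T_j=\mathcal T_{j-1}\bullet_{\alpha_j}\mathbf S_j$.
3. Set $\hat{\mathcal A}=\mathcal T_m\bullet_{\alpha_m}\mathbf S_m\cdots\bullet_{\alpha_1}\mathbf S_1$.

---

*Remarks:*

- The large matrices $\mathbf S_j$ need not be formed. Let $\mathbf U$ and $\mathbf V$ contain the singular vectors of the current matricization $\mathbf X$ for which $\lambda_i>\mu$. Store the factor $\mathbf F=\mathbf U\operatorname{diag}(\sqrt{1-\mu/\lambda_i})$, and continue with $\mathbf F^T\mathbf X=\operatorname{diag}(\sqrt{\lambda_i-\mu})\mathbf V^T$. Since $\mathbf S_j=\mathbf U\mathbf F^T$, this is only an isometric change of coordinates. Since $\mathbf S_j\mathbf U=\mathbf F$, the stored factors and the last remainder represent $\hat{\mathcal A}$.
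- The algorithm is thus ST-HOSVD, TT-SVD or leaves-to-root hierarchical truncation, with two diagonal scalings added after each SVD. It has the same order of cost. In particular, a tensor train with mode sizes $I$ and ranks $r$ is rounded in $O(dIr^3)$ operations, as in [18].

### 3.2. Preserving symmetry

Algorithm 1 treats the modes in a fixed order, so it may destroy permutation symmetry. For the multilinear rank we can treat all modes at once. The losses in different modes then overlap, and we use small steps to keep the overlap small.

Let $(\mathbf D_n,\mu_n,t_n,s_n)$ be the shrinkage data of $(\mathbf T_{(n)},K_n)$, all computed from the same tensor $\mathcal T$. A *simultaneous step* with ranks $K$ and size $h\in(0,1]$ is

$$
\mathcal T'=\mathcal T\bullet_1\mathbf S_1\cdots\bullet_d\mathbf S_d,\qquad \mathbf S_n=(\mathbf I-h\mathbf D_n)^{1/2}. \tag{3.3}
$$

Algorithm 2 accepts a decreasing list of $q$ rank tuples and returns nested subspaces. For a single approximation, take $q=1$.

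---

**Algorithm 2** Simultaneous shrinkage

**Input:** A tensor $\mathcal A$, multilinear ranks $K^{(1)}\ge\cdots\ge K^{(q)}$ and $\varepsilon\in(0,1]$.

**Output:** Tensors $\hat{\mathcal A}^{(p)}$ of multilinear rank at most $K^{(p)}$, $p=1,\dots,q$.

1. Set $H=1+\max_nK^{(1)}_n$, $\;h=\varepsilon/(4dH)$ and $L=\lceil(2/h)\ln(2qdH/\varepsilon)\rceil$.
2. Set $\mathcal T=\mathcal A$ and $\mathbf W_n=\mathbf I$ for all $n$.
3. **for** $p=1,\dots,q$ **do**
   - Apply to $\mathcal T$ first $L$ steps (3.3) of size $h$ and then one step of size 1, all with ranks $K^{(p)}$. At each step, replace $\mathbf W_n$ by $\mathbf S_n\mathbf W_n$.
   - Let $\mathbf P_n^{(p)}$ be the orthogonal projector onto the row space of $\mathbf W_n$.
   - Set $\hat{\mathcal A}^{(p)}=\mathcal A\bullet_1\mathbf P_1^{(p)}\cdots\bullet_d\mathbf P_d^{(p)}$.

---

*Remarks:*

- There are $q(L+1)=O\big(qdH\varepsilon^{-1}\log(2qdH/\varepsilon)\big)$ steps, each with the cost of one HOSVD. The symmetries need not be known to the algorithm.
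- If $\mathcal A$ is given as a sum of $M$ rank-1 terms, as a sample moment tensor is, then every iterate has that form. The matrices $\mathbf T_{(n)}\mathbf T_{(n)}^T$ are obtained from scalar products of the factors. The work is then polynomial in $d$, $M$, the mode sizes, $q$ and $1/\varepsilon$.
- Any method that does not increase the error inherits our bounds when started from the output. For symmetric third-order tensors, this applies to the Jacobi algorithm of [14].
- All statements in this paper assume exact arithmetic and exact SVDs.

## 4. Examples

The first example limits what any symmetry-preserving method can achieve. The second shows that the classical methods do not satisfy (1.1).

### 4.1. Partial symmetry

Let $1\le R\le K$ be integers, let $I=K+1$, and let $d=mI$ for an integer $m\ge1$. With the standard basis of $\mathbb R^I$ indexed modulo $I$, put

$$
\mathcal A=\sum_{a=1}^{I}\mathcal C_a,\qquad \mathcal C_a=\mathbf e_{a+1}\circ\mathbf e_{a+2}\circ\cdots\circ\mathbf e_{a+d}.
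$$

A cyclic shift of the modes permutes the terms, so $\mathcal A$ is cyclically symmetric. For $d=I=3$ this is the tensor in [14, §4.1].

The terms are orthonormal, and so are the rows of each $\mathbf A_{(n)}$. By (2.4), keeping $R$ of the terms is optimal for the multilinear rank. Thus

$$
\|\mathcal A\|^2=I,\qquad E_R(\mathcal A)=I-R.
$$

Now let $\mathcal B$ be cyclically symmetric with multilinear rank at most $K$. The matrices $\mathbf B_{(n)}$ have a common column space, which is orthogonal to some unit vector $\mathbf u$. With $\mathbf P=\mathbf I-\mathbf u\mathbf u^T$, it follows that

$$
\|\mathcal A-\mathcal B\|^2\ge I-\|\mathcal A\bullet_1\mathbf P\cdots\bullet_d\mathbf P\|^2.
$$

Every index occurs $m$ times in each term. Therefore

$$
\langle\mathcal C_a,\mathcal C_b\bullet_1\mathbf P\cdots\bullet_d\mathbf P\rangle=\prod_{n=1}^d\mathbf P(a+n,b+n)=
\begin{cases}\prod_i(1-u_i^2)^m,&a=b,\\[2pt] (-1)^d\prod_iu_i^{2m},&a\ne b.\end{cases}
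$$

By the arithmetic–geometric mean inequality, these two values are at most $(1-1/I)^d$ and $I^{-d}$, respectively. Summing over $a$ and $b$ gives

$$
\frac{\|\mathcal A-\mathcal B\|^2}{E_R(\mathcal A)}\ \ge\ \frac{K+1}{K+1-R}\left(1-\Big(\frac K{K+1}\Big)^d-\frac{K}{(K+1)^d}\right). \tag{4.1}
$$

As $m\to\infty$, the right-hand side tends to the constant in (1.1).

For $d\ge3$ and $R=K=d-1$, the right-hand side is at least $d(1-1/e-2/27)>d/2$. Hence, if the rank is not increased, no symmetry-preserving method has a factor that is independent of both the rank and the order.

### 4.2. Symmetric example

The following tensor extends the one in [7, §3] to arbitrary $K\ge2$. Let $d\ge3$, and let $\mathbf e_0,\dots,\mathbf e_K$ be the standard basis of $\mathbb R^{K+1}$. Let $\mathcal W_n$ be the outer product with $\mathbf e_1$ in position $n$ and $\mathbf e_0$ elsewhere. Consider the symmetric tensor

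$$
\mathcal A=\sum_{n=1}^d\mathcal W_n+\sqrt2\sum_{k=2}^K\mathbf e_k\circ\cdots\circ\mathbf e_k.
$$

Every matricization of the first sum has rank at most 2. Hence $E_2(\mathcal A)\le2(K-1)$ for every tree.

Suppose that $n\le d-2$ and that $\mathcal W_1,\dots,\mathcal W_{n-1}$ have been removed. Then both the $\{n\}$-matricization and the $\{1,\dots,n\}$-matricization have $K+1$ nonzero rows. These rows are orthogonal, with squared norms

$$
d-n,\quad 1,\quad 2,\ \dots,\ 2.
$$

Truncation to rank $K$ deletes the row of norm 1, which is exactly $\mathcal W_n$.

By induction, ST-HOSVD and TT-SVD with output rank $K$ lose $\mathcal W_1,\dots,\mathcal W_{d-2}$. The truncated HOSVD loses every $\mathcal W_n$. For all three methods, the squared error is therefore at least

$$
d-2\ \ge\ \frac{d-2}{2(K-1)}\,E_2(\mathcal A).
$$

By Theorem 5.4 below, the squared error of Algorithm 1 on this tensor is at most $2(K+1)$ for every $d$.

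## 5. Quasi-optimality proof

We begin with three lemmas. Lemma 5.1 shows that one shrinkage removes at least $(K+1)\mu$ from the squared norm, but at most $\mu$ in any single direction. Lemma 5.2 deduces that all but $R\mu$ of this loss is also removed from the optimal rank-$R$ error. Lemma 5.3 is the counterpart for simultaneous steps. Since the optimal error cannot become negative, the total loss is bounded however many steps are taken. The theorems follow because the total loss bounds the final error.

**Lemma 5.1.** *The shrinkage data of $(\mathbf X,K)$ satisfy*

(a) $\mathbf 0\preceq\mathbf D\preceq\mathbf I$ *and* $\operatorname{rank}(\mathbf I-\mathbf D)\le K$;

(b) $\mathbf X^T\mathbf D\mathbf X\preceq\mu\mathbf I$ *and* $\operatorname{trace}(\mathbf X^T\mathbf D\mathbf X)=s$;

(c) $(K+1)\mu\le s\le(K+1)t$.

*Proof.* We have $0\le\varphi\le1$, and at most $K$ eigenvalues exceed $\mu$. This gives (a). By the SVD, the eigenvalues of $\mathbf X^T\mathbf D\mathbf X$ are, apart from zeros, the numbers $\lambda_i\varphi(\lambda_i)=\min(\lambda_i,\mu)$. Their sum is $K\mu+t$, which gives (b). Part (c) follows from $\mu\le t$. ∎

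For a nonempty closed set $\mathbb M$ of tensors, write $e_{\mathbb M}(\mathcal T)=\min_{\mathcal B\in\mathbb M}\|\mathcal T-\mathcal B\|^2$.

**Lemma 5.2.** *Let $\alpha$ be a set of modes and $r\ge0$ an integer. Let $\mathbb M$ be a nonempty closed set of tensors such that every $\mathcal B\in\mathbb M$ satisfies*

$$
\operatorname{rank}\mathbf B_{(\alpha)}\le r\qquad\text{and}\qquad\mathcal B\bullet_\alpha\mathbf M\in\mathbb M\ \text{ for all square }\mathbf M.
$$

*Let $\mathcal T'=\mathcal T\bullet_\alpha\mathbf S$ and $\mathbf X=\mathbf T_{(\alpha)}$. Assume that $\boldsymbol\Delta=\mathbf X^T(\mathbf I-\mathbf S^T\mathbf S)\mathbf X$ satisfies $\mathbf 0\preceq\boldsymbol\Delta\preceq\tau\mathbf I$. Then*

$$
e_{\mathbb M}(\mathcal T)-e_{\mathbb M}(\mathcal T')\ \ge\ \max\big\{0,\ \|\mathcal T\|^2-\|\mathcal T'\|^2-r\tau\big\}.
$$

*Proof.* Let $\mathcal B\in\mathbb M$ be closest to $\mathcal T$, and put $\mathbf Y=\mathbf B_{(\alpha)}$. Let $\boldsymbol\Pi=\mathbf Y^+\mathbf Y$ be the orthogonal projector onto the row space of $\mathbf Y$, where $\mathbf Y^+$ is the pseudoinverse. Its rank is at most $r$. Since $\mathbf Y(\mathbf I-\boldsymbol\Pi)=\mathbf 0$,

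$$
e_{\mathbb M}(\mathcal T)=\|\mathbf X-\mathbf Y\|^2\ge\|\mathbf X(\mathbf I-\boldsymbol\Pi)\|^2.
$$

The tensor $\mathcal B\bullet_\alpha(\mathbf S\mathbf X\mathbf Y^+)$ belongs to $\mathbb M$, and its $\alpha$-matricization is $\mathbf S\mathbf X\boldsymbol\Pi$. Hence

$$
e_{\mathbb M}(\mathcal T')\le\|\mathbf S\mathbf X(\mathbf I-\boldsymbol\Pi)\|^2.
$$

Subtracting, we obtain

$$
e_{\mathbb M}(\mathcal T)-e_{\mathbb M}(\mathcal T')\ge\operatorname{trace}\big(\boldsymbol\Delta(\mathbf I-\boldsymbol\Pi)\big).
$$

The right-hand side is nonnegative. Moreover, $\operatorname{trace}\boldsymbol\Delta=\|\mathcal T\|^2-\|\mathcal T'\|^2$ and $\operatorname{trace}(\boldsymbol\Delta\boldsymbol\Pi)\le r\tau$. ∎

**Lemma 5.3.** *Consider the multilinear rank. Let $\mathcal T'$ result from $\mathcal T$ by a step (3.3) with ranks $K$ and size $h\in(0,1]$. Put $\ell=\|\mathcal T\|^2-\|\mathcal T'\|^2$, and let $H\ge1+\max_nK_n$.*

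(a) *We have $E_R(\mathcal T')\le E_R(\mathcal T)$ for every $R$, and $\ell\le dH\,E_K(\mathcal T)$.*

(b) *If $dhH\le1/2$, then for every $R\le K$,*

$$
(1-dhH)\,\ell\le\gamma(K,R)\big(E_R(\mathcal T)-E_R(\mathcal T')\big). \tag{5.1}
$$

*Under the same condition,*

$$
E_K(\mathcal T')\le(1-h/2)\,E_K(\mathcal T). \tag{5.2}
$$

*Proof.* Apply the factors in (3.3) one at a time. Just before $\mathbf S_n$ is applied, the mode-$n$ matricization is $\mathbf T_{(n)}\mathbf Z$. Here $\mathbf Z$ is a Kronecker product of earlier factors and identity matrices, so it is a contraction. By Lemma 5.1(b),

$$
\mathbf 0\preceq(\mathbf T_{(n)}\mathbf Z)^T(\mathbf I-\mathbf S_n^2)(\mathbf T_{(n)}\mathbf Z)=h\,\mathbf Z^T\mathbf T_{(n)}^T\mathbf D_n\mathbf T_{(n)}\mathbf Z\preceq h\mu_n\mathbf I.
$$

By (2.1), the set of tensors with multilinear rank at most $R$ satisfies the assumptions of Lemma 5.2 in every mode. Summing over the modes gives

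$$
E_R(\mathcal T)-E_R(\mathcal T')\ge\max\Big\{0,\ \ell-h\sum_nR_n\mu_n\Big\}. \tag{5.3}
$$

We next estimate $\ell$. Put $\delta=dh$. For $x_1,\dots,x_d\in[0,1]$, the identity

$$
1-\prod_n(1-hx_n)=\sum_nhx_n\prod_{k<n}(1-hx_k)
$$

shows that its left-hand side lies between $(1-\delta)h\sum_nx_n$ and $h\sum_nx_n$. The maps $\mathcal X\mapsto\mathcal X\bullet_n\mathbf D_n$ are symmetric, commute with each other, and have eigenvalues in $[0,1]$. They are therefore simultaneously diagonalizable and may be substituted for the $x_n$ in these inequalities. Evaluating the resulting quadratic forms at $\mathcal T$ gives

$$
(1-\delta)\,h\sum_ns_n\le\ell\le h\sum_ns_n. \tag{5.4}
$$

The first claim in (a) follows from (5.3). The second follows from (5.4), because $s_n\le Ht_n\le HE_K(\mathcal T)$ by Lemma 5.1(c) and (2.4).

For (b), write $\gamma=\gamma(K,R)$. Then $1\le\gamma\le H$ and $R_n/(K_n+1)\le1-1/\gamma$. Lemma 5.1(c) and (5.4) give

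$$
h\sum_nR_n\mu_n\le\Big(1-\frac1\gamma\Big)h\sum_ns_n\le\frac{1-1/\gamma}{1-\delta}\,\ell.
$$

Inserting this in (5.3), and using $\delta<1/H\le1/\gamma$, we get

$$
E_R(\mathcal T)-E_R(\mathcal T')\ge\frac{1/\gamma-\delta}{1-\delta}\,\ell\ge\frac{1-\delta H}{\gamma}\,\ell.
$$

This is (5.1). Finally, take $R=K$ in (5.3). By (5.4), (3.1), Lemma 5.1(c) and (2.4),

$$
E_K(\mathcal T)-E_K(\mathcal T')\ge h\sum_n(t_n-\delta s_n)\ge h(1-\delta H)\sum_nt_n\ge\frac h2E_K(\mathcal T).
$$

This is (5.2). ∎

We can now analyze Algorithm 1.

**Theorem 5.4.** *For every real tensor $\mathcal A$, every tree and every rank tuple $K$, the output of Algorithm 1 has ranks at most $K$ and satisfies*

$$
\|\mathcal A-\hat{\mathcal A}\|^2\le\sum_{j=1}^ms_j\le\gamma(K,R)\,E_R(\mathcal A)\qquad\text{for all }R\le K. \tag{5.5}
$$

*For the same $R$, the algorithm also provides the lower bound*

$$
E_R(\mathcal A)\ge\sum_{j=1}^m(s_j-R_{\alpha_j}\mu_j). \tag{5.6}
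$$

*Proof.* The ordering in step 1 ensures that

$$
i\le j\quad\Longrightarrow\quad\alpha_i\subseteq\alpha_j\ \text{ or }\ \alpha_i\cap\alpha_j=\emptyset. \tag{5.7}
$$

In step 3, multiplication by $\mathbf S_j$ makes the rank of the $\alpha_j$-matricization at most $K_{\alpha_j}$, by Lemma 5.1(a). Only factors $\mathbf S_i$ with $i<j$ are applied afterwards. By (5.7) and (2.1), they do not increase this rank.

Let $W$ be the linear map $\mathcal X\mapsto\mathcal X\bullet_{\alpha_1}\mathbf S_1\cdots\bullet_{\alpha_m}\mathbf S_m$. It is a contraction, with $\mathcal T_m=W\mathcal A$ and $\hat{\mathcal A}=W^TW\mathcal A$. Consequently,

$$
\|\mathcal A-\hat{\mathcal A}\|^2=\|\mathcal A\|^2-2\|W\mathcal A\|^2+\|W^TW\mathcal A\|^2\le\|\mathcal A\|^2-\|\mathcal T_m\|^2.
$$

Lemma 5.1(b) gives $\|\mathcal T_{j-1}\|^2-\|\mathcal T_j\|^2=s_j$. This proves the first inequality in (5.5).

For the lower bound, we drop each rank constraint once it has been used. Let

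$$
\mathbb M_j=\{\mathcal B:\ \operatorname{rank}\mathbf B_{(\alpha_k)}\le R_{\alpha_k}\text{ for }j\le k\le m\},\qquad e_j=e_{\mathbb M_j}.
$$

Then $e_1=E_R$, $e_{j+1}\le e_j$ and $e_{m+1}=0$. By (5.7) and (2.1), the set $\mathbb M_j$ is invariant under all products $\bullet_{\alpha_j}\mathbf M$. Lemma 5.2 applies with $r=R_{\alpha_j}$ and $\tau=\mu_j$, and yields

$$
e_j(\mathcal T_{j-1})-e_{j+1}(\mathcal T_j)\ge e_j(\mathcal T_{j-1})-e_j(\mathcal T_j)\ge s_j-R_{\alpha_j}\mu_j.
$$

The sum over $j$ telescopes to (5.6). Finally, Lemma 5.1(c) gives

$$
s_j-R_{\alpha_j}\mu_j\ge\Big(1-\frac{R_{\alpha_j}}{K_{\alpha_j}+1}\Big)s_j\ge\frac{s_j}{\gamma(K,R)}.
$$

Together with (5.6), this proves the second inequality in (5.5). ∎

The residual is also nearly orthogonal to every tensor of low rank. As a result, $\hat{\mathcal A}$ can replace $\mathcal A$ when an approximation with ranks at most $R$ is required.

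**Theorem 5.5.** *Fix a tree and integers $0\le R\le K$. Let $\hat{\mathcal A}$ be the output of Algorithm 1 with constant ranks $K$.*

(a) *If $\mathcal B$ has ranks at most $r$, for an integer $r$, then*

$$
|\langle\mathcal A-\hat{\mathcal A},\mathcal B\rangle|\le\sqrt{\frac{r\,E_R(\mathcal A)}{K+1-R}}\ \|\mathcal B\|.
$$

(b) *If $\mathcal C$ is a best approximation of $\hat{\mathcal A}$ with ranks at most $R$, then*

$$
\|\mathcal A-\mathcal C\|\le\Big(1+\sqrt{\frac{8R}{K+1-R}}\Big)\sqrt{E_R(\mathcal A)}.
$$

*Proof.* Put $\mathcal B_0=\mathcal B$ and $\mathcal B_j=\mathcal B_{j-1}\bullet_{\alpha_j}\mathbf S_j$. Let $\mathbf X_j$ and $\mathbf Y_j$ be the $\alpha_j$-matricizations of $\mathcal T_{j-1}$ and $\mathcal B_{j-1}$. By (5.7) and (2.1), the orthogonal projector $\boldsymbol\Pi_j$ onto the row space of $\mathbf Y_j$ has rank at most $r$. Since $\langle\hat{\mathcal A},\mathcal B\rangle=\langle\mathcal T_m,\mathcal B_m\rangle$,

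$$
\langle\mathcal A-\hat{\mathcal A},\mathcal B\rangle=\sum_j\big(\langle\mathcal T_{j-1},\mathcal B_{j-1}\rangle-\langle\mathcal T_j,\mathcal B_j\rangle\big)=\sum_j\langle\mathbf D_j^{1/2}\mathbf X_j\boldsymbol\Pi_j,\ \mathbf D_j^{1/2}\mathbf Y_j\rangle.
$$

Lemma 5.1(b) gives $\|\mathbf D_j^{1/2}\mathbf X_j\boldsymbol\Pi_j\|^2\le r\mu_j$. By (5.6) and Lemma 5.1(c), $\sum_j\mu_j\le E_R(\mathcal A)/(K+1-R)$. Also,

$$
\sum_j\|\mathbf D_j^{1/2}\mathbf Y_j\|^2=\|\mathcal B\|^2-\|\mathcal B_m\|^2\le\|\mathcal B\|^2.
$$

The Cauchy–Schwarz inequality now proves (a).

For (b), let $\mathcal B$ be a best approximation of $\mathcal A$ with ranks at most $R$. Put $a=\|\mathcal A-\mathcal C\|$ and $b=\|\mathcal A-\mathcal B\|=\sqrt{E_R(\mathcal A)}$. Then

$$
a^2-b^2=\|\hat{\mathcal A}-\mathcal C\|^2-\|\hat{\mathcal A}-\mathcal B\|^2+2\langle\mathcal A-\hat{\mathcal A},\mathcal B-\mathcal C\rangle\le2\langle\mathcal A-\hat{\mathcal A},\mathcal B-\mathcal C\rangle.
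$$

The tensor $\mathcal B-\mathcal C$ has ranks at most $2R$ and norm at most $a+b$. Part (a) therefore gives

$$
a^2-b^2\le b(a+b)\sqrt{\frac{8R}{K+1-R}}.
$$

If $a+b>0$, division by $a+b$ proves (b). Otherwise there is nothing to prove. ∎

We turn to the symmetric problem. From here on, all ranks are multilinear ranks.

**Theorem 5.6.** *For every real tensor $\mathcal A$ and each $p=1,\dots,q$, the output $\hat{\mathcal A}^{(p)}$ of Algorithm 2 has multilinear rank at most $K^{(p)}$ and satisfies*

$$
\|\mathcal A-\hat{\mathcal A}^{(p)}\|^2\le(1+\varepsilon)\,\gamma(K^{(p)},R)\,E_R(\mathcal A)\qquad\text{for all }R\le K^{(p)}. \tag{5.8}
$$

*The ranges of $\mathbf P_n^{(p)}$ decrease with $p$. Every symmetry of $\mathcal A$ that is compatible with $K^{(1)},\dots,K^{(q)}$ is a symmetry of all iterates and all outputs.*

*Proof.* Multiplication on the left cannot enlarge a row space, so the ranges are nested. After the step of size 1 in stage $p$, Lemma 5.1(a) gives $\operatorname{rank}\mathbf W_n\le K_n^{(p)}$.

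At the end of stage $p$, we have $\mathcal T=\mathcal A\bullet_1\mathbf W_1\cdots\bullet_d\mathbf W_d$. Each $\mathbf W_n$ is a contraction with $\mathbf W_n=\mathbf W_n\mathbf P_n^{(p)}$, so $\|\mathcal T\|\le\|\hat{\mathcal A}^{(p)}\|$. Since $\hat{\mathcal A}^{(p)}$ is an orthogonal projection of $\mathcal A$,

$$
\|\mathcal A-\hat{\mathcal A}^{(p)}\|^2=\|\mathcal A\|^2-\|\hat{\mathcal A}^{(p)}\|^2\le\|\mathcal A\|^2-\|\mathcal T\|^2.
$$

The right-hand side is the sum of the losses $\ell$ of all steps in stages $1,\dots,p$. Fix $R\le K^{(p)}$ and write $\gamma=\gamma(K^{(p)},R)$. For $k\le p$ we have $R\le K^{(k)}$ and $\gamma(K^{(k)},R)\le\gamma$.

Consider first the steps of size $h$, for which $dhH=\varepsilon/4$. By Lemma 5.3(a), no step of either size increases $E_R$. Summing (5.1) therefore bounds the total loss of the small steps by

$$
\frac{\gamma E_R(\mathcal A)}{1-\varepsilon/4}\le\Big(1+\frac\varepsilon3\Big)\gamma E_R(\mathcal A).
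$$

Consider next the step of size 1 in stage $k\le p$. By Lemma 5.3(a) and (5.2), the iterate just before this step satisfies

$$
E_{K^{(k)}}(\mathcal T)\le e^{-hL/2}E_{K^{(k)}}(\mathcal A)\le\frac{\varepsilon}{2qdH}E_R(\mathcal A).
$$

By Lemma 5.3(a), the loss of this step is at most $\varepsilon E_R(\mathcal A)/(2q)$. There are at most $q$ such steps, and $\gamma\ge1$. Adding the two contributions proves (5.8).

Finally, let $g$ in (2.5) be a compatible symmetry of the current iterate. Then

$$
\mathbf T_{(\pi(n))}\mathbf T_{(\pi(n))}^T=\mathbf O_n\mathbf T_{(n)}\mathbf T_{(n)}^T\mathbf O_n^T.
$$

The ranks in modes $n$ and $\pi(n)$ agree, so (3.2) gives $\mathbf S_{\pi(n)}=\mathbf O_n\mathbf S_n\mathbf O_n^T$. Thus $g$ commutes with the linear map applied in (3.3), and is a symmetry of the next iterate. By induction, $\mathbf W_{\pi(n)}=\mathbf O_n\mathbf W_n\mathbf O_n^T$ throughout. Hence

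$$
\mathbf P^{(p)}_{\pi(n)}=\mathbf O_n\mathbf P_n^{(p)}\mathbf O_n^T, \tag{5.9}
$$

which implies $g\hat{\mathcal A}^{(p)}=\hat{\mathcal A}^{(p)}$. ∎

**Theorem 5.7.** *Let $\mathcal A$ be a real tensor of order $d\ge2$.*

(a) *For every $K$, there is a tensor $\hat{\mathcal A}$ of multilinear rank at most $K$ that has all symmetries of $\mathcal A$ compatible with $K$ and satisfies*

$$
\|\mathcal A-\hat{\mathcal A}\|^2\le\gamma(K,R)\,E_R(\mathcal A)\qquad\text{for all }R\le K.
$$

(b) *Suppose that $\mathcal A\in\mathbb R^{I\times\cdots\times I}$ and that its signed permutation symmetries act transitively on the modes. Then there is an orthogonal $I\times I$ matrix $\mathbf Q$ such that the orthogonal projectors $\mathbf P_K$ onto the spans of its first $K$ columns satisfy*

$$
\|\mathcal A-\mathcal A\bullet_1\mathbf P_K\cdots\bullet_d\mathbf P_K\|^2\le\frac{K+1}{K+1-R}\,E_R(\mathcal A)
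$$

*for all integers $1\le R\le K\le I$.*

(c) *For each pair of integers $1\le R\le K$, the constant $(K+1)/(K+1-R)$ in (a) and (b) is the smallest one that is valid for all orders and dimensions. This remains true if only cyclically symmetric tensors are considered and only the cyclic symmetry has to be kept.*

*Proof.* For (a), apply Theorem 5.6 with $q=1$ and let $\varepsilon\to0$. The outputs have norm at most $\|\mathcal A\|$, so a subsequence converges. The rank constraints and the symmetries are closed conditions, and they pass to the limit together with the bound.

For (b), the case $K=I$ is trivial, so assume $I\ge2$. Run Algorithm 2 with the constant tuples $I-1,I-2,\dots,1$. By (5.9) and transitivity, the projectors are the same in all modes. Their ranges form a chain

$$
V_1\subseteq V_2\subseteq\cdots\subseteq V_{I-1},\qquad\dim V_K\le K.
$$

Choose an orthonormal basis of $V_1$, and extend it successively to $V_2,\dots,V_{I-1}$ and $\mathbb R^I$. This gives an orthogonal matrix $\mathbf Q_\varepsilon$ whose first $K$ columns span a space containing $V_K$. Enlarging the subspace cannot increase the projection error. Hence $\mathbf Q_\varepsilon$ satisfies all the required inequalities up to the factor $1+\varepsilon$. The orthogonal group is compact, so we can take for $\mathbf Q$ an accumulation point as $\varepsilon\to0$.

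Part (c) follows from (4.1) by letting $m\to\infty$. ∎

## 6. Conclusions

Shrinking the singular values in the classical SVD sweep gives an error bound that does not depend on the order of the tensor. With output ranks $K$, the squared error is at most $(K+1)/(K+1-R)$ times the best one with ranks $R\le K$. This holds in every tree format, at the same order of cost as the classical sweep. For the multilinear rank, the same bound is attainable with all compatible symmetries preserved, and Algorithm 2 reaches it up to a factor $1+\varepsilon$. Over all orders and types of symmetry, this constant is exactly the worst-case loss caused by preserving symmetry.

The sharpness result rests on cyclic symmetry. It does not exclude a smaller constant for a fixed order or for fully symmetric tensors. It also does not decide the question in [14] of whether a best approximation of a fully symmetric tensor can be chosen symmetric. Finally, our bounds concern the worst case in exact arithmetic. When singular values decay quickly, ordinary truncation may be more accurate, and keeping the better of the two results retains both guarantees.
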